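\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ws}{w_{\mathrm s}}
\newcommand{\wu}{w_{\mathrm u}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{When are dwell-time clocks necessary?\\
Converse theorems for irreducible analytic hybrid systems\\ and weakly coupled linear networks}
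\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a local converse Lyapunov theorem for time-triggered hybrid systems under average dwell-time (ADT), reverse ADT and more general frequency constraints. We assume that the system is real analytic, has locally invertible jumps, and has no nontrivial invariant analytic set through the equilibrium. We also assume that its linearization is exponentially stable for one admissible periodic schedule and exponentially unstable for some other periodic schedule. Then, up to an arbitrarily small tightening of the frequency constraints, convergence of small solutions for each chatter bound is equivalent to the existence of a clock-free candidate exponential ISS Lyapunov function whose rates meet those constraints. In particular, a network of this kind with unstable flow and unstable jumps fails at a finite chatter bound, however weak its couplings. For weakly coupled linear networks of irreducible, pairwise non-similar subsystems with such Lyapunov functions and invertible jumps, we also prove a converse small-gain theorem. It identifies, for each individual network, the exponential rates at which the gains must be enlarged with the chatter bound.
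\end{abstract}

\section{Introduction}\label{sec:intro}
A hybrid system whose flow or jumps are destabilizing can still be input-to-state stable (ISS) if the jumps occur at a suitable frequency. The usual way to prove this is to find a function that changes at one exponential rate during flow and at another at jumps. The two rates are then balanced by an average dwell-time (ADT) condition \cite{HM} or a reverse average dwell-time (RADT) condition \cite{HLT}. These conditions prescribe a long-run frequency and a \emph{chatter bound}, which limits the temporary deviation from it. The resulting stability test involves only the frequency, so it proves stability for all chatter bounds at once.

Small-gain theorems produce such a function for a network whose subsystems have destabilizing dynamics of the same type \cite{DM,MYL}. When some subsystems have unstable flows and others have unstable jumps, the subsystem functions are first multiplied by exponentials of auxiliary clocks \cite{LNT,MYL}. This enlarges the internal gains by factors that are exponential in the chatter bound. Mironchenko, Yang and Liberzon \cite[Section~5]{MYL} asked whether the enlargement, or the modification itself, can be avoided; the same difficulty is raised in \cite[Section~6]{DF}. Behind their question lies a converse problem: if a system tolerates every chatter bound, must there be a clock-free function that proves it?

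Known converse theorems address different questions. Those for general hybrid systems \cite{CTG}, applied to a system with a clock, give a function that depends on the clock and on the chatter bound. There are converse results for bounds on each individual dwell time \cite{Wirth,DR,BFP}, and characterizations by time-varying Lyapunov functions \cite{ABT}. The closest result we know is due to Della Rossa and Tanwani \cite{DRT}. They show that the Lyapunov conditions for a switched system with ADT $\tau$ are equivalent to an estimate
\[
 |x(t)|\le\eta_1\big(e^{\alpha\tau N_\sigma(0,t)-(1+\alpha)t}\eta_2(|x(0)|)\big)
\]
for \emph{all} switching signals $\sigma$, where $N_\sigma$ counts switches. Their theorem is global and needs little regularity, but the exponential trade-off between time and switches is part of its hypothesis.

In this paper we derive such a trade-off, near the equilibrium, from convergence alone. Section~\ref{sec:pre} sets up a framework for time-triggered hybrid systems that includes impulsive and switched systems. Section~\ref{sec:conv} contains the main result, Theorem~\ref{thm:main}. It applies to analytic systems with locally invertible jumps that are irreducible and whose linearization has both an exponentially stable admissible periodic schedule and an exponentially unstable periodic schedule. For these systems the clock-free test is locally lossless. We assume no robustness and no uniformity in the chatter bound. Under these assumptions the question of \cite{MYL} has a negative answer for \emph{every} network in which neither the flow nor the jump map is asymptotically stable. The result is not a consequence of linearization: an example shows that arbitrarily weak higher-order couplings shift the critical jump frequency.

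Section~\ref{sec:smg} determines the necessary enlargement for weakly coupled linear networks of irreducible, pairwise non-similar subsystems. There a small-gain condition is necessary as well as sufficient for each individual network, up to constant factors and an arbitrarily small error in the exponents. Section~\ref{sec:sum} lists open problems.

The role of irreducibility is borrowed from linear theory, where it yields extremal norms \cite{Bar,Jun} and allows matrix products to be concatenated without losing growth \cite{Feng}. Our main technical step, Proposition~\ref{prop:return}, is a nonlinear substitute for this concatenation property.

\section{Framework for hybrid systems}\label{sec:pre}
We write $|x|$ for the Euclidean norm, $B_r$ for the open ball of radius $r$ about the origin, $\one$ for the vector of ones, and $\rho(\cdot)$ for the spectral radius. The classes $\Kinf$ and $\mathcal{KL}$ and the upper Dini derivative $\dot V(x;y)$ in the direction $y$ are as in \cite{MYL}.

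Consider a finite strongly connected directed multigraph. Its vertices $q\in Q$ are called \emph{locations} and its edges $p\in\{1,\dots,m\}$ are called \emph{modes}. Each mode is either a flow mode, in which case it is a loop, or a jump mode. The state $x\in\R^n$ obeys
\begin{equation}\label{eq:sys}
 \dot x=f_p(x,u)\quad\text{in a flow mode }p,\qquad\quad x^+=f_p(x,u)\quad\text{in a jump mode }p .
\end{equation}
The maps $f_p$ are continuous for $x$ near $0$ and all values of the finite-dimensional input $u$. The system is time-triggered: every mode leaving the current location may be used at every state. The basic case has one location, one flow mode and one jump mode.

A \emph{word} $w$ is a finite path in the graph, with a duration attached to each use of a flow mode. Its \emph{occupation vector} $\pi(w)\in\R^m_+$ lists the total time spent in each flow mode and the number of uses of each jump mode. Its \emph{length} is $|w|:=\one\cdot\pi(w)$. The word $vw$ consists of $v$ followed by $w$. \emph{Prefixes} and \emph{factors} (contiguous parts) may cut a flow interval at any point.

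A solution pair $(x,u)$ follows a finite or infinite word, called its \emph{schedule}. We parametrize it by the length $s$ of the elapsed prefix, which is the sum $t+j$ of hybrid time. It is \emph{complete} if $s$ is unbounded and \emph{unforced} if $u\equiv0$. Inputs are measurable and locally bounded, and $\|u\|_s$ is their supremum norm up to $s$. A \emph{trajectory} is an unforced solution along a finite word $w$, and $w(x)$ denotes its endpoint when it starts at $x$.

\begin{definition}
A \emph{window} is a closed convex cone $\cW\subset\R^m$. A schedule has \emph{chatter bound} $N$ for $\cW$ if $\dist(\pi(v),\cW)\le N$ for each of its factors $v$. We denote by $\cS_r[\cW,N]$ the set of solution pairs that have such a schedule and remain in $B_r$.
\end{definition}

\begin{remark}\label{rem:adt}
In the basic case $\pi=(t,j)$. Let $\delta\delta^*\ge1$. The ADT and RADT conditions of \cite{MYL} require
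\begin{equation}\label{eq:adt}
 j\le\delta t+N_0,\qquad t\le\delta^*j+N_0^*\delta^*
\end{equation}
for all factors. They hold with some $N_0,N_0^*$ exactly when the schedule has a finite chatter bound for the window $\{(t,j)\ge0: t/\delta^*\le j\le\delta t\}$. Each of the two conditions alone also corresponds to a window, as do constraints on activation times or on several jump maps.
\end{remark}

\begin{definition}
A set of solution pairs is \emph{pre-ISS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\Kinf$ such that its elements satisfy $|x(s)|\le\max\{\beta(|x(0)|,s),\gamma(\|u\|_s)\}$ throughout their domains.
\end{definition}

\begin{definition}\label{def:lyap}
A \emph{local candidate exponential ISS Lyapunov function} with \emph{rate vector} $c\in\R^m$ is a family of functions $V_q$, $q\in Q$, on a ball $\overline B_r$ with the following properties. Each $V_q$ is continuous, positive definite and locally Lipschitz outside the origin. Moreover, there is $\chi\in\Kinf$ such that
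\begin{enumerate}[1.]
\item for every flow mode $p$ at $q$ and every $x\in B_r\setminus\{0\}$,
\[ V_q(x)\ge\chi(|u|)\ \Longrightarrow\ \dot V_q(x;f_p(x,u))\le-c_pV_q(x);\]
\item for every jump mode $p$ from $q$ to $q'$, whenever $x,f_p(x,u)\in B_r$,
\[ V_{q'}(f_p(x,u))\le\max\{e^{-c_p}V_q(x),\chi(|u|)\}.\]
\end{enumerate}
\end{definition}

In the basic case this is a single function of $x$, and the entries of $c$ are the two rate coefficients of \cite{MYL}. They may be negative. The following sufficient condition is known, up to notation \cite{HLT,DF}, \cite[Proposition~1]{MYL}.

\begin{proposition}\label{prop:direct}
Suppose there is a function as in Definition~\ref{def:lyap} with $c\cdot\kappa>0$ for all $\kappa\in\cW\setminus\{0\}$. Then $\cS_r[\cW,N]$ is pre-ISS for every $N$.
\end{proposition}
\begin{proof}
By compactness there are $\lambda,C>0$ such that $c\cdot\pi(v)\ge\lambda|v|-CN$ for every factor $v$ of an admissible schedule. Let $V(s)$ be the value of the function along a solution, and let $\pi[s',s]$ be the occupation vector between $s'$ and $s$. Induction over the flow intervals and jumps gives
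\[
 V(s)\le\max\Big\{e^{-c\cdot\pi[0,s]}V(0),\ \chi(\|u\|_s)\sup_{s'\le s}e^{-c\cdot\pi[s',s]}\Big\}
 \le e^{CN}\max\{e^{-\lambda s}V(0),\chi(\|u\|_s)\}.
\]
The claim follows because each $V_q$ lies between two $\Kinf$ functions of $|x|$.
\end{proof}

\section{A converse Lyapunov theorem}\label{sec:conv}
Fix a location $o$, and call a word \emph{closed} if it begins and ends at $o$. For each location fix a word from it to $o$ and a word from $o$ to it. We call these words \emph{connectors}, and take them to be empty at $o$. Let $M(w)$ be the Jacobian of $x\mapsto w(x)$ at the origin. We make three assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item The maps $f_p(\cdot,0)$ are real analytic and vanish at $0$. For jump modes, their Jacobians at $0$ are invertible.
\item The system is \emph{irreducible}: $\{0\}$ and $\R^n$ are the only germs of real analytic sets through $0$ that every closed word maps into themselves.
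\item There are closed words $\ws,\wu$ with $\rho(M(\ws))<1<\rho(M(\wu))$.
\end{enumerate}

\begin{remark}
A cascade is reducible, since the set on which the driving subsystem is at rest is invariant. Assumption (A2) excludes such a set in all analytic coordinates, together with its singular variants. It allows the linearization to be completely decoupled; see Section~\ref{ssec:ex}. In (A3), $\ws$ is a nominal periodic schedule. In the basic case, $\wu$ exists whenever the linearized flow or the linearized jump map is exponentially unstable.
\end{remark}

\begin{theorem}\label{thm:main}
Assume \emph{(A1)--(A3)}, and let $\Omega\ne\R^m$ be an open convex cone containing $\pi(\ws)$. The following statements are equivalent.
\begin{enumerate}[label=\emph{(\alph*)}]
\item For every window $\cW\subset\Omega\cup\{0\}$ there is $r>0$ such that, for every $N$, all complete unforced solutions in $\cS_r[\cW,N]$ converge to $0$.
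\item For every window $\cW\subset\Omega\cup\{0\}$ there is $r>0$ such that $\cS_r[\cW,N]$ is pre-ISS for every $N$.
\item For every window $\cW\subset\Omega\cup\{0\}$ there is a local candidate exponential ISS Lyapunov function whose rate vector satisfies $c\cdot\kappa>0$ for all $\kappa\in\cW\setminus\{0\}$.
\end{enumerate}
\end{theorem}

Statement (a) says nothing about solutions that leave $B_r$. In particular, it holds if the system is globally asymptotically stable for each of these windows and each chatter bound.

Only (a)$\Rightarrow$(c) requires work. We first show that, if (c) fails, there are arbitrarily long trajectories along which the state fails to decay. Each of them starts at its own point, so they cannot simply be concatenated. The main step is to reproduce their effect from \emph{every} point of a fixed annulus. The resulting returns to the annulus are then arranged into a schedule with a finite chatter bound. Assumptions (A1)--(A3) are in force until the end of Section~\ref{ssec:proof}.

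\subsection{Constructing the Lyapunov function}
Call $c\in\R^m$ \emph{damping} if there is $r>0$ such that
\[
 H(b):=\sup\{c\cdot\pi(w):\ \text{some trajectory in $B_r$ with word $w$ ends outside $B_b$}\}
\]
is finite for all $b\in(0,r)$. The construction below follows the usual pattern of converse Lyapunov theorems; cf.\ \cite{TP,DRT}.

\begin{lemma}\label{lem:lyap}
If $c$ is damping, then for every $\eps>0$ there is a local candidate exponential ISS Lyapunov function with rate vector $c-2\eps\one$.
\end{lemma}
\begin{proof}
Decrease $r$ so that $r\le1$ and all $f_p(\cdot,0)$ are Lipschitz on $B_r$. The function $H$ is nonnegative and nonincreasing. Hence $\psi(b):=\int_0^be^{-H(z)}dz$ is strictly increasing and Lipschitz, and $\psi(b)\le e^{-H(b)}$. Define
\[
 V_q(x):=\sup_w\ \zeta(w,x)\,\psi(|w(x)|)\,e^{(c-\eps\one)\cdot\pi(w)},
\]
where $w$ ranges over the words starting at $q$. Here $\zeta(w,x):=\min\{1,\max\{0,3-4R/r\}\}$, and $R$ is the largest norm along the trajectory. A term is zero if its trajectory leaves $B_r$.

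The term indexed by $w$ is at most $e^{-\eps|w|}$ and vanishes at $x=0$. Because of the cutoff $\zeta$, the terms with $|w|\le T$ have a common Lipschitz constant for each $T$. Thus $V_q$ is continuous and $V_q(0)=0$. The empty word gives $V_q(x)\ge\psi(|x|)$ on $B_{r/2}$. Near a nonzero point of $B_{r/2}$, therefore, only words of bounded length matter, and $V_q$ is Lipschitz there.

If the trajectory of $x$ under a word $v$ from $q$ to $q'$ stays in $B_{r/2}$, then $\zeta(vw,x)=\zeta(w,v(x))$. Hence
\[
 V_{q'}(v(x))\le e^{-(c-\eps\one)\cdot\pi(v)}V_q(x).
\]
Choose $r'$ so that $\overline B_{r'}$ and its images under the unforced jumps lie in $B_{r/2}$. On $\overline B_{r'}$ we obtain the inequalities of Definition~\ref{def:lyap} for $u=0$, with rate vector $c-\eps\one$.

On each compact set $\{x\in\overline B_{r'}:V_q(x)\ge b\}$ with $b>0$, these inequalities persist for all sufficiently small $u$, with rate vector $c-2\eps\one$. So there is $\chi_0\in\Kinf$ such that they hold whenever $x\neq0$ and $V_q(x)\ge\chi_0(|u|)$. Finally, consider the supremum of $V_{q'}(f_p(x,u))$ over jumps within $B_{r'}$ with $V_q(x)\le\chi_0(b)$ and $|u|\le b$. It is bounded and tends to $0$ as $b\to0$. Any $\chi\in\Kinf$ that majorizes both this supremum and $\chi_0$ has the required properties.
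\end{proof}

\subsection{Consequences of irreducibility}
Statement (a) and the notion of a damping vector are invariant under local analytic changes of coordinates. We use the Poincar\'e--Dulac theorem \cite{Ste,IY}: a real analytic diffeomorphism germ whose linear part has spectral radius less than $1$ is analytically conjugate to a map commuting with the semisimple part of that linear part. Analytic maps that commute with this semisimple part contain only resonant monomials, and so are polynomials of bounded degree.

After changing coordinates, replacing $\ws$ by a power and rescaling, we may thus assume that on $B_1$ the map $\ws$ coincides with a polynomial map $G$ such that
\begin{equation}\label{eq:G}
 |G(x)|\le|x|/e\quad(x\in B_1),\qquad \deg G^i\le k_0\quad(i\ge1).
\end{equation}
We may also assume that, for some $\Lambda\ge1$, all modes extend holomorphically to the complex unit ball and trajectories in that ball satisfy
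\begin{equation}\label{eq:lip}
 |w(z)-w(z')|\le e^{\Lambda|w|}|z-z'|,\qquad e^{-\Lambda|w|}|z|\le|w(z)|\le e^{\Lambda|w|}|z| .
\end{equation}
Moreover, trajectories from $|z|<e^{-\Lambda|w|}$ stay in that ball. Call $\xi(x):=-\ln|x|$ the \emph{depth} of $x$. By \eqref{eq:lip}, a word $w$ changes the depth by at most $\Lambda|w|$.

\begin{lemma}\label{lem:loj}
Let $h$ be a vector-valued analytic germ at $0$ that is not identically zero. Then there are a finite set $F$ of closed words and $\ell>0$ such that $\max_{v\in F}|h(v(x))|\ge|x|^\ell$ near $0$.
\end{lemma}
\begin{proof}
We may assume that $h(0)=0$. The ring of analytic germs is Noetherian. So the ideal generated by the components of $h\circ v$, over all closed words $v$, is already generated by those with $v$ in a finite set $F$. This ideal is nonzero and is stable under composition with closed words. Its zero germ is therefore invariant and different from $\R^n$, so it equals $\{0\}$ by (A2). Thus $\sum_{v\in F}|h\circ v|^2$ has an isolated zero. By \L ojasiewicz's inequality \cite{BM}, it is bounded below near $0$ by a power of $|x|$.
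\end{proof}

\begin{lemma}\label{lem:escape}
There are $r_0\in(0,e^{-\Lambda})$ and $C_1\ge1$ with the following property. From every location and every $x\in B_{r_0}\setminus\{0\}$, some trajectory of length at most $C_1\xi(x)$ leaves $B_{r_0}$.
\end{lemma}
\begin{proof}
We first show that $M(\wu)$ can be taken hyperbolic. Put $X:=M(\ws)$ and $Y:=M(\wu)$. For $1\le l\le n$, the function
\[
 p_l(k):=\det\big(I-(X^lY^k)\otimes(X^lY^k)\big)
\]
is an exponential polynomial in $k$, and $p_l(0)\ne0$. By the Skolem--Mahler--Lech theorem \cite{Lech}, its integer zeros form a finite set together with finitely many full arithmetic progressions. Hence there is $b\ge1$ such that $p_l(bk)\ne0$ for all $l\le n$ and all large $k$. For these $l$ and $k$, the real matrix $X^lY^{bk}$ has no eigenvalue of modulus one.

Let $\Pi$ be the spectral projection of $Y^b$ for an eigenvalue $z$ with $|z|>1$. We have $\tr\Pi\ne0$, and $I$ is a linear combination of $X,\dots,X^n$. So $\tr(X^l\Pi)\ne0$ for some $l\le n$. Then $z^k$ has a nonzero coefficient in the exponential polynomial $\tr(X^lY^{bk})$, which is therefore unbounded. For a suitable large $k$, the word $\wu^{bk}\ws^l$ thus has a hyperbolic Jacobian of spectral radius greater than $1$. We rename it $\wu$.

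The local stable manifold of $\wu$ is analytic \cite{IY} and has positive codimension. Write it as $\{h=0\}$, where $h$ is an analytic submersion. By invariance, $h(\wu(x))=E(x)h(x)$ for an analytic matrix $E$, and the eigenvalues of $E(0)$ are the unstable eigenvalues of $M(\wu)$. In a suitable norm, $\|h(\wu(x))\|\ge\lambda\|h(x)\|$ near $0$, with $\lambda>1$.

Choose $r_0$ so that this estimate and Lemma~\ref{lem:loj} hold on $\overline B_{r_0}$. From $x$, apply a connector to $o$ and then a suitable $v\in F$. Unless the trajectory has already left $B_{r_0}$, the value of $\|h\|$ is now at least a constant times $|x|^\ell$. Now repeat $\wu$. Since $h$ is bounded on $B_{r_0}$ and $\xi(x)\ge1$, the trajectory leaves $B_{r_0}$ after $O(\xi(x))$ repetitions.
\end{proof}

\subsection{Returning to an annulus}
The next lemma selects a trajectory whose depth is comparable to its length and all of whose prefixes have large weight $c\cdot\pi$. It uses the argument of Pliss's lemma \cite{Pliss} twice.

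\begin{lemma}\label{lem:seed}
Let $\max_p|c_p|=1$ and $\eps>0$, and suppose that $c-3\eps\one$ is not damping. Let $\eta\in(0,1)$ and $\sigma:=\eta\eps/5$. Then there is a constant $C_0$ such that, for arbitrarily large $T$, some trajectory starting at location $o$ with a word $w$ of length $T$ has these properties:
\begin{enumerate}[label=\emph{(S\arabic*)}]
\item $c\cdot\pi(w')\ge\eps|w'|-C_0$ for every prefix $w'$ of $w$;
\item its depth is at least $\sigma T$ throughout;
\item its final depth is at most $2\eta T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Vectors with nonpositive entries are damping, so $\eps<1/3$. Along a trajectory, let $\xi(s)$ be the depth and $\phi(s)$ the value of $c\cdot\pi$ on the prefix of length $s$. The variable $s$ ranges over a compact set with gaps of length $1$, and $\phi$ is $1$-Lipschitz.

Fix a small $r$. By hypothesis there are trajectories in $B_r$ with arbitrarily large length $S$, bounded final depth and $\phi(S)\ge3\eps S$. Let $s_0$ minimize $\phi(s)-2\eps s$. This function grows by at least $\eps S$ between $s_0$ and $S$, so $S-s_0\ge\eps S$. Discard the part before $s_0$, and measure $s$ and $\phi$ from there. Then $\phi(s)\ge2\eps s$ throughout.

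If $S$ is large, then $\xi(s)\le\eta s$ at the end of the trajectory. Let $T_0$ be the first time at which this inequality holds. Then
\begin{equation}\label{eq:T0}
 T_0\ge\eta^{-1}\ln(1/r),\qquad \xi(s)\ge\eta s-2\Lambda\quad\text{for }s\le T_0,
\end{equation}
where the term $2\Lambda$ allows for a jump just before $T_0$. Taking $r$ small makes $T_0$ as large as we wish.

Choose a time $s'\in[\eps T_0/4,\eps T_0/2]$, and let $s_1$ minimize $\phi(s)-\eps s$ over $s'\le s\le T_0$. Then
\[
 \eps s_1\le\phi(s_1)-\eps s_1\le\phi(s')-\eps s'\le\eps T_0/2,
\]
so $s_1\le T_0/2$. The part of the trajectory between $s_1$ and $T_0$ has length in $[T_0/2,T_0]$. It satisfies (S3), and it satisfies (S1) with $C_0=0$. By \eqref{eq:T0}, its depth is at least $\eta\eps T_0/4-2\Lambda$.

Finally, extend this part backwards along a connector from $o$, which is possible by (A1). The length, the minimal depth and the prefix weights change by bounded amounts. This gives (S1)--(S3) for large $T_0$.
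\end{proof}

A word of length $T$ is in general holomorphic only on a ball of radius $e^{-\Lambda T}$. Its Taylor polynomial therefore need not describe the trajectory in Lemma~\ref{lem:seed}. A composition of Taylor polynomials does.

\begin{lemma}\label{lem:poly}
For each $\delta\in(0,1)$ there is an integer $k$ with the following property. For all large $T$ and every word $w$ of length $T$, there is a polynomial map $P$ of degree at most $k$ such that
\[
 |w(x)-P(x)|\le e^{-T}
\]
for every $x$ whose trajectory under $w$ has depth at least $\delta T$ throughout.
\end{lemma}
\begin{proof}
For large $T$ we can write $w=v_1\cdots v_b$ with $|v_i|\le\delta T/(2\Lambda)$ and $b\le4\Lambda/\delta+1$. Each $v_i$ is holomorphic and bounded by $1$ on the complex ball of radius $e^{-\delta T/2}$. Fix an integer $l\ge2(\Lambda+2)/\delta$, and let $P_i$ be the Taylor polynomial of $v_i$ of degree $l$. For large $T$, Cauchy's estimates on complex lines through $0$ give
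\[
 |v_i(z)-P_i(z)|\le2\big(2e^{-\delta T/2}\big)^{l+1}\le e^{-(\Lambda+2)T}\qquad\text{for }|z|\le2e^{-\delta T}.
\]
Put $x_0=y_0=x$, $x_i=v_i(x_{i-1})$ and $y_i=P_i(y_{i-1})$. By \eqref{eq:lip} and induction,
\[
 |x_i-y_i|\le i\,e^{\Lambda|v_1\cdots v_i|}e^{-(\Lambda+2)T}\le be^{-2T}\le e^{-T}.
\]
This bound also gives $|y_i|\le2e^{-\delta T}$, as needed for the next step. Take $P:=P_b\circ\dots\circ P_1$, whose degree is at most $l^b$.
\end{proof}

Given $r\le r_0$, choose $a>0$ so small that $3e^\Lambda a<r$ and the following holds: a trajectory that starts in $\overline B_{3e^\Lambda a}$, follows a connector to $o$ and then repeats $\ws$ stays in $B_r$. Define the annulus
\[
 \cA:=\{x: a<|x|<3e^\Lambda a\}.
\]
A \emph{return} from $(y,q)\in\overline{\cA}\times Q$ is a word of length at least $1$, starting at $q$, whose trajectory from $y$ stays in $B_r$ and ends in $\cA$.

Stopping the trajectory of Lemma~\ref{lem:escape} when its norm first becomes at least $2a$, we obtain:
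\begin{equation}\label{eq:escape}
 \text{every $x\in B_a\setminus\{0\}$ can be steered to $\cA$ within $B_r$ by a word of length at most $C_1\xi(x)$.}
\end{equation}
Together with \eqref{eq:G}, this shows that returns always exist.

\begin{proposition}\label{prop:return}
Let $c\ne0$ and $c\cdot\pi(\ws)\ge0$. Suppose that $c-3\eps\one$ is not damping for some $\eps>0$. Then from every $(y,q)\in\overline{\cA}\times Q$ there is a return $w^*$ with $c\cdot\pi(w^*)>0$.
\end{proposition}
\begin{proof}
Rescale $c$ and $\eps$ so that $\max_p|c_p|=1$. Set
\[
 \eta:=\frac{\eps}{6C_1},\qquad\sigma:=\frac{\eta\eps}5,\qquad\mu:=\frac{\sigma}{2\Lambda|\ws|},\qquad\delta:=\frac{\eta\mu}{2\Lambda}.
\]
By \eqref{eq:G} and \eqref{eq:lip} we have $\Lambda|\ws|\ge1$, so $\delta\le\mu/2\le\sigma$. Let $k$ be given by Lemma~\ref{lem:poly} for this $\delta$.

First, we choose interpolation points. Let $R$ be the set of $z\in B_a$ such that $(z,o)$ can be reached from $(y,q)$ within $B_r$. Repeating $\ws$ shows that $R$ contains a sequence of nonzero points tending to $0$. The images of these points under any fixed closed word eventually lie in $R$ as well. By Lemma~\ref{lem:loj}, no nonzero polynomial vanishes on $R$. So the evaluations at points of $R$ span the dual of the space of polynomials of degree at most $kk_0$. Hence there are finitely many points $z_j=v_j(y)\in R$ and polynomials $\ell_j$ such that
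\begin{equation}\label{eq:interp}
 \Phi(z)=\sum_j\ell_j(z)\Phi(z_j)\qquad\text{whenever }\deg\Phi\le kk_0 .
\end{equation}
Let $C_2$ bound $\sum_j|\ell_j|$ on $B_1$. The words $v_j$ and the constant $C_2$ are now fixed.

Second, take a trajectory from Lemma~\ref{lem:seed}, with initial state $x$, word $w$ and large length $T$. Put $i:=\lceil\mu T\rceil$. By (S2) and \eqref{eq:lip}, the local inverse of $G$ can be applied $i$ times to $x$. This gives a point $\hat x$ with
\[
 G^i(\hat x)=x,\qquad|\hat x|\le e^{\Lambda|\ws|-\sigma T/2}<1.
\]
The points $y_j:=G^i(z_j)$ are reached from $y$ within $B_r$ by the words $v_j\ws^i$, and their depth is at least $\mu T$. We claim that, for some $j$ and some prefix $w'$ of $w$, the trajectory of $y_j$ under $w'$ stays in $B_a$ and
\begin{equation}\label{eq:claim}
 |w'|\ge\frac{\mu T}{2\Lambda},\qquad\xi(w'(y_j))\le3\eta|w'| .
\end{equation}
There are two possibilities.
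\begin{enumerate}[1)]
\item The trajectory of some $y_j$ under $w$ reaches depth at most $\delta T$. Let $w'$ be the shortest prefix for which this happens. The depth has fallen by at least $\mu T/2$, so $|w'|\ge\mu T/(2\Lambda)$. Therefore $\xi(w'(y_j))\le\delta T\le\eta|w'|$.
\item The trajectories of all $y_j$ have depth greater than $\delta T$ throughout. Then the polynomial $P$ of Lemma~\ref{lem:poly} approximates $w$ at $x$ and at every $y_j$. Apply \eqref{eq:interp} to the components of $P\circ G^i$ at $\hat x$. This gives $P(x)=\sum_j\ell_j(\hat x)P(y_j)$, and by (S3),
\[
 e^{-2\eta T}-e^{-T}\le|P(x)|\le C_2\big(\max_j|w(y_j)|+e^{-T}\big).
\]
Since $2\eta<1$, for large $T$ some $j$ satisfies $|w(y_j)|\ge e^{-3\eta T}$. So \eqref{eq:claim} holds with $w'=w$.
\end{enumerate}
In both cases the depth stays above $\delta T-\Lambda$. The trajectory therefore stays in $B_a$ for large $T$, which proves the claim.

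Last, use \eqref{eq:escape} to steer $w'(y_j)$ to $\cA$ by a word $w''$ with $|w''|\le3C_1\eta|w'|=\eps|w'|/2$. Then $w^*:=v_j\ws^iw'w''$ is a return. From (S1) and $c\cdot\pi(\ws)\ge0$ we get
\[
 c\cdot\pi(w^*)\ge-|v_j|+\eps|w'|-C_0-\frac\eps2|w'|\ge\frac{\eps\mu T}{4\Lambda}-C_0-\max_j|v_j| .
\]
The right-hand side is positive for large $T$.
\end{proof}

\subsection{Proof of the theorem and its implications}\label{ssec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:direct} gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is immediate. Assume (a), and let $\cW\subset\Omega\cup\{0\}$ be a window. Choose a larger window $\cW'\subset\Omega\cup\{0\}$ whose interior contains $\cW\setminus\{0\}$ and $\pi(\ws)$.

It suffices to find $c\ne0$ such that $c\cdot\kappa\ge0$ on $\cW'$ and $c-\eps\one$ is damping for every $\eps>0$. Indeed, such a $c$ is strictly positive on $\cW\setminus\{0\}$. By compactness so is $c-3\eps\one$ for small $\eps$, and Lemma~\ref{lem:lyap} gives (c).

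Suppose that there is no such $c$. Take $r\le r_0$ so small that (a) holds for $\cW'$ and $r$, and let $\cA$ be the corresponding annulus. We claim that for each $(y,q)\in\overline{\cA}\times Q$ and each unit vector $\nu\in\R^m$ there are a return $w$ from $(y,q)$ and a vector $\kappa\in\cW'$ such that
\begin{equation}\label{eq:drift}
 \nu\cdot(\pi(w)-\kappa)<0 .
\end{equation}
If $\nu$ is positive somewhere on $\cW'$, take any return and a sufficiently large $\kappa$ in such a direction. Otherwise $c:=-\nu$ is nonnegative on $\cW'$, so Proposition~\ref{prop:return} applies to it. This gives \eqref{eq:drift} with $\kappa=0$.

Being a return is an open condition on $y$, and \eqref{eq:drift} is an open condition on $\nu$. By compactness, finitely many pairs $(w,\kappa)$ suffice for all $(y,q,\nu)$, with the left-hand side of \eqref{eq:drift} at most $-\gamma$ for some $\gamma>0$. Let $b$ bound $|w|$ and $|\pi(w)-\kappa|$ over these pairs.

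Start at any point of $\cA$ and put $S_0:=0$. At step $i$, choose a pair $(w_i,\kappa_i)$ for the current state, the current location and $\nu=S_i/|S_i|$, with $\nu$ arbitrary if $S_i=0$. Apply $w_i$, and put $S_{i+1}:=S_i+\pi(w_i)-\kappa_i$. Then
\[
 |S_{i+1}|^2\le|S_i|^2-2\gamma|S_i|+b^2,
\]
so $|S_i|\le\bar S:=b+b^2/(2\gamma)$ for all $i$. The vector $\pi(w_i\cdots w_{l-1})$ differs from $\kappa_i+\dots+\kappa_{l-1}\in\cW'$ by $S_l-S_i$. Hence the schedule $w_0w_1\cdots$ has chatter bound $2\bar S+2b$ for $\cW'$. The corresponding unforced solution is complete, stays in $B_r$, and lies in $\cA$ after every $w_i$. This contradicts (a).
\end{proof}

The first implication concerns the networks of mixed type studied in \cite[Section~4]{MYL}.

\begin{corollary}\label{cor:mixed}
Assume \emph{(A1)--(A3)} and that there is one location. Suppose that the origin is not locally asymptotically stable for any single mode. Then for every window $\cW$ with $\pi(\ws)$ in its interior and every $r>0$, there is $N$ such that $\cS_r[\cW,N]$ contains a complete unforced solution that does not converge to $0$.
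\end{corollary}
\begin{proof}
Otherwise (a) holds for a narrow open cone $\Omega\subset\cW$ around $\pi(\ws)$. Then (c) gives a rate vector with $c\cdot\pi(\ws)>0$. Some $c_p$ is positive, so mode $p$ is locally asymptotically stable.
\end{proof}

For such a network and window, no valid test for global stability can succeed independently of the chatter bound. This is so regardless of how the subsystems and their Lyapunov functions are chosen, and of how small the gains are.

The second implication is a local converse to the classical ADT theorem \cite{HM}. Represent a switched system $\dot x=f_q(x)$, $q\in Q$, by one flow mode at each location and identity jumps between distinct locations. Here ADT $\tau$ has its usual meaning: an interval of duration $t$ contains at most $N_0+t/\tau$ switches.

\begin{corollary}\label{cor:switched}
Let a switched system satisfy \emph{(A1)--(A3)}, and let $\tau>0$ be such that the duration of $\ws$ exceeds $\tau$ times its number of switches. Suppose that all solutions converge to $0$ for every ADT $\tau'>\tau$ and every $N_0$. Then for every $\tau'>\tau$ there are $\lambda>0$, $\mu\ge1$ and continuous positive definite functions $V_q$ near $0$, locally Lipschitz outside $0$, such that
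\[
 \dot V_q(x;f_q(x))\le-\lambda V_q(x),\qquad V_{q'}\le\mu V_q,\qquad\frac{\ln\mu}\lambda<\tau' .
\]
\end{corollary}
\begin{proof}
Let $t(\kappa)$ and $j(\kappa)$ be the sums of the flow entries and the jump entries of $\kappa$, and put $\Omega:=\{t>\tau j\}$. Each window in $\Omega\cup\{0\}$ lies in $\{t\ge\tau'j\}$ for some $\tau'>\tau$, so (a) holds. Apply (c) to the window $\{\kappa\ge0:t\ge\tau'j\}$. We obtain $c_p>0$ and $\tau'c_p+c_{p'}>0$ for every flow mode $p$ and jump mode $p'$. Take $\lambda:=\min_pc_p$ and $\mu:=\max\{1,\max_{p'}e^{-c_{p'}}\}$.
\end{proof}

\subsection{Examples}\label{ssec:ex}
Consider the interconnection
\begin{equation}\label{eq:ex}
\begin{aligned}
 \dot x_1&=a_1x_1+gx_2^k,&\qquad x_1^+&=e^{-d_1}x_1,\\
 \dot x_2&=a_2x_2+gx_1^k,&\qquad x_2^+&=e^{-d_2}x_2,
\end{aligned}
\end{equation}
where $g>0$ and $k\ge2$ is an integer. Suppose that $d_2/d_1$ is negative or irrational.

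Then (A2) holds. Indeed, a nontrivial invariant germ is a curve with finitely many half-branches, which the jump map permutes. On a half-branch outside the axes, $|x_2|\sim\gamma|x_1|^p$ with $\gamma>0$ and a rational $p>0$. A jump multiplies $\gamma$ by $e^{pd_1-d_2}\ne1$, which would produce infinitely many half-branches. So the curve lies in the axes. But the flow carries small nonzero points of the axes off the axes.

\emph{Subsystems of different types.} Take $(a_1,a_2)=(1,-3)$ and $(d_1,d_2)=(1,-1)$, the linear terms of the example in \cite[Section~4.3]{MYL}. The linearization is exponentially stable for every chatter bound and every window of frequencies $j/t$ inside $(1,3)$. By Corollary~\ref{cor:mixed}, for all $g$ and $k$ the system \eqref{eq:ex} has nonconvergent solutions in every neighborhood of $0$, with finite chatter bounds for any such window with nonempty interior. The case $g=0$ shows that (A2) cannot be dropped from Theorem~\ref{thm:main}.

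\emph{Subsystems of the same type.} Take $a_1=d_1=\alpha$ and $a_2=d_2=1$, with $\alpha>k$ irrational. The jump map is now a contraction, and the critical frequency of the linearization is $1$. Let $\omega>1$ and $\Omega:=\{(t,j):j>\omega t\}$. We claim that, for every $g>0$, the statements of Theorem~\ref{thm:main} hold if and only if $\omega\ge\alpha/k$.

For sufficiency, let $\eps>0$. For large $K$ and on a small ball, $V:=\max\{|x_1|,K|x_2|^k\}$ has rate vector $(-\alpha-\eps,k)$. It therefore also has rate vector $(-k\omega-\eps,k)$, which gives (c).

For necessity, let $(c_1,c_2)$ be the rate vector of any function as in Definition~\ref{def:lyap}. The flow is unstable, so $c_1\le0$. Start at $(0,r/2)$, jump $j$ times and then flow. Since $\dot x_1\ge\alpha x_1+g(re^{-j}/2)^k$, the norm is back at $r/2$ after a time $t\le kj/\alpha+O(1)$. Hence $c_1t+c_2j$ is bounded above as $j\to\infty$, which forces $c_1+c_2\alpha/k\le0$. If $\omega<\alpha/k$, then $(1,\alpha/k)\in\Omega$ and (c) fails. Thus an arbitrarily weak nonlinear coupling moves the critical frequency from $1$ to $\alpha/k$.

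\emph{A marginal system.} The word $\wu$ cannot be dropped from (A3). Let $\dot x=Ax$ and $x^+=Jx$, where $A=\diag(0,-1)$ and $J$ has eigenvalues $1$ and $1/2$ with eigenvectors $(1,1)$ and $(1,-1)$. No nonempty finite set of lines is invariant under both modes, so a tangent cone argument gives (A2). Both modes are nonexpanding, and $\|Je^{At}\|<1$ for $t>0$. Hence (a) holds when $\Omega$ is the open quadrant. Neither mode is asymptotically stable, so (c) fails.

\section{Interconnections and a converse small-gain theorem}\label{sec:smg}
We now determine how much chatter a weakly coupled linear network tolerates. Consider
\begin{equation}\label{eq:lin}
 \dot x=Ax+Bu,\qquad x^+=Jx+Eu,\qquad x=(x_1,\dots,x_L),\quad x_i\in\R^{n_i}.
\end{equation}
Fix a frequency $\omega>0$, and put $D(w):=j-\omega t$ when $\pi(w)=(t,j)$. Let $\cT[N]$ be the set of all solution pairs whose schedules satisfy $|D(v)|\le N$ for every factor $v$. This is \eqref{eq:adt} with $\delta=1/\delta^*=\omega$ and $N_0=N_0^*=N$. Equivalently, the schedule admits a clock
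\begin{equation}\label{eq:clock}
 \dot\tau=-\omega,\qquad\tau^+=\tau+1,\qquad\tau\in[0,N].
\end{equation}

The pair $(A,J)$ will be close to a decoupled pair $A^0=\diag(A_i^0)$, $J^0=\diag(J_i^0)$. Write $M^0(w)=\diag(M_i^0(w))$ for the transition matrices of the decoupled pair. We assume the following.
\begin{enumerate}[label=(B\arabic*)]
\item Each $J_i^0$ is invertible, and $A_i^0,J_i^0$ have no nontrivial common invariant subspace. No two of the pairs $(A_i^0,J_i^0)$ are simultaneously similar.
\item For each $i$ there is a norm in which $\|M_i^0(w)\|\le e^{-c_it-d_ij}$ for all words, where $c_i+\omega d_i>0$.
\end{enumerate}
By (B2), Proposition~\ref{prop:direct} applies to each isolated subsystem. The signs of $c_i$ and $d_i$ may vary with $i$. Define
\[
 \theta_i^-:=\sup_{D(w)>0}\frac{\ln\rho(M_i^0(w))}{D(w)},\qquad
 \theta_i^+:=\inf_{D(w)<0}\frac{\ln\rho(M_i^0(w))}{D(w)} .
\]
These numbers are finite, and (B2) gives $\theta_i^-\le-d_i<c_i/\omega\le\theta_i^+$. For a scalar subsystem, $\theta_i^-=\ln|J_i^0|$ and $\theta_i^+=-A_i^0/\omega$.

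Some couplings can be removed by a change of coordinates, so a necessary condition must measure the gains in suitable coordinates. The matrices $M^0(w)$ span the algebra generated by $A^0$ and $J^0$. By (B1) and the Jacobson density theorem, this algebra contains the coordinate projections $P_i$ onto the subsystems. Fix a finite combination with $\sum_va_vM^0(v)=\sum_i iP_i$. For $(A,J)$ near $(A^0,J^0)$, let $\tilde P_i$ be the spectral projection of
\[
 Z:=\sum_va_vM(v)
\]
for its eigenvalues near the integer $i$. The matrix $S:=\sum_i\tilde P_iP_i$ is close to $I$, and $S^{-1}\tilde P_iS=P_i$. We conjugate \eqref{eq:lin} by $S$ and keep the same notation, so that $\tilde P_i=P_i$. In these coordinates define the \emph{gain matrix} $\Gamma=(\chi_{ij})$ by
\[
 \chi_{ij}:=\|A_{ij}\|+\|J_{ij}\|\quad(i\ne j),\qquad\chi_{ii}:=0 .
\]

\begin{remark}
Suppose that the jumps are decoupled and the $J_i^0$ have disjoint spectra. Then $Z$ can be taken to be a polynomial in $J$, and $S=I$. In this case the gains are read off in the original coordinates.
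\end{remark}

For $K>0$ and $\eta\in\R$, consider the $2L\times2L$ matrix
\[
 \Gamma_N(K,\eta):=\begin{bmatrix}K\Gamma&\diag\big(e^{-(\theta_i^+-\eta)N}\big)\\[2pt] \diag\big(e^{(\theta_i^-+\eta)N}\big)&K\Gamma\end{bmatrix}.
\]
We regard each entry as the weight of an edge from its column index to its row index. The resulting graph consists of two copies of the network, for the clock values $0$ and $N$. Each subsystem has an \emph{up edge} from the first copy to the second and a \emph{down edge} back. The \emph{gain} of a cycle is the product of its weights.

\begin{theorem}\label{thm:smg}
Assume \emph{(B1)} and \emph{(B2)}. For every $\eta>0$ there are $K\ge1$ and a neighborhood of $(A^0,J^0)$ such that the following holds for every $(A,J)$ in that neighborhood and every $N\ge K$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item If every cycle of $\Gamma_N(K,\eta)$ has gain at most $1$, then $\cT[N]$ is pre-ISS.
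\item If some cycle of $\Gamma_N(1/K,-\eta)$ has gain greater than $1$, then $\cT[N]$ contains an unbounded unforced solution.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We begin with an estimate for the isolated subsystems. By (B1), the algebra spanned by the matrices $M_i^0(w)$ is simple. The kernel of its trace form is an ideal that does not contain $I$, so the form is nondegenerate. Hence $\|X\|\le C\max_{v\in F_0}|\tr(M_i^0(v)X)|$ on this algebra, where $F_0$ is a finite set of words whose matrices span it.

For $\theta\in\{\theta_i^-,\theta_i^+\}$ we have $\rho(M_i^0(w))\le e^{\theta D(w)}$ for all words; the case $D(w)=0$ follows from (B2). The trace inequality then gives $\|M_i^0(w)\|\le Ce^{\theta D(w)}$, with a new $C$. For a fixed $\theta^0\in(-d_i,c_i/\omega)$, (B2) gives such an estimate with an extra factor $e^{-\lambda_0|w|}$, where $\lambda_0>0$. Taking weighted geometric means, we find $C,\lambda>0$ such that
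\begin{equation}\label{eq:node}
 \|M_i^0(w)\|\le Ce^{\theta D(w)-\lambda|w|}\qquad\text{for all }\theta\in[\theta_i^-+\eta,\theta_i^+-\eta].
\end{equation}

Assign to each vertex of $\Gamma_N(K,\eta)$ the largest gain of a path that ends there, counting the empty path. This gives positive numbers $s_i$ and $s_i'$ on the two copies such that
\[
 K\chi_{ij}s_j\le s_i,\qquad K\chi_{ij}s_j'\le s_i',\qquad\theta_i:=\frac1N\ln\frac{s_i'}{s_i}\in[\theta_i^-+\eta,\theta_i^+-\eta].
\]
Put $\sigma_i(\tau):=s_ie^{\theta_i\tau}$. Since $\ln\sigma_i$ is affine, $K\chi_{ij}\sigma_j(\tau)\le\sigma_i(\tau)$ on all of $[0,N]$. Define
\[
 |x_i|_i:=\sup_w|M_i^0(w)x_i|\,e^{-\theta_iD(w)+\lambda|w|},\qquad W(x,\tau):=\max_i\frac{|x_i|_i}{\sigma_i(\tau)} .
\]
By \eqref{eq:node}, $|x_i|\le|x_i|_i\le C|x_i|$. Along the decoupled system with the clock \eqref{eq:clock}, a word $v$ multiplies $W$ by at most $e^{-\lambda|v|}$. For $\Delta=A-A^0$ and for $\Delta=J-J^0$ we have
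\[
 W(\Delta x,\tau)\le C\big(\|\Delta\|+L/K\big)W(x,\tau).
\]
Moreover, $W(\cdot,\tau)$ is a norm, and a unit change of $\tau$ changes it by a factor bounded independently of $N$. So for large $K$ and a small neighborhood, $W$ decreases along the unforced network at rate $\lambda/2$ during flow and by a factor $e^{-\lambda/2}$ at jumps. For fixed $N$, the function $W$ is equivalent to $|x|$, and the input contributes at most a multiple of $|u|$. This proves (i).

(ii) Call a matrix \emph{short} if it equals $\sum_{v\in F}b_vM(v)$ with $\sum|b_v|\le C$, where the finite set $F$ and the constant $C$ are uniform near $(A^0,J^0)$. We enlarge $F$ and $C$ finitely many times, so that sums and products of short matrices are short. The matrices $J$, $Z$ and $e^{hA}$, for a fixed small $h>0$, are short. By the Cauchy integral formula and the Cayley--Hamilton theorem, $P_i$ is a polynomial in $Z$ and $A$ is a polynomial in $e^{hA}$, both of bounded degree and with bounded coefficients. So $P_i$ and $A$ are short as well.

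By (B1), the vectors $M_i^0(v)x_i$, $v\in F_0$, span $\R^{n_i}$ for every unit vector $x_i$. By compactness, they do so with uniformly bounded coefficients, and this persists for the blocks $P_iM(v)P_i$ near $(A^0,J^0)$. Thus for every $x$ and every unit vector $y$ in the range of $P_i$ there is a short matrix $Y$ with $Yx=|P_ix|\,y$. For any matrix $X$, some $v\in F$ then satisfies
\[
 |XM(v)x|\ge|XYx|/C=|Xy|\,|P_ix|/C .
\]
Apply this with $X=P_lA$, $P_lJ$ or $P_iM(w)$, choosing $y$ to maximize $|Xy|$. After enlarging $C$, we obtain the following for every $x$, every $l\ne i$ and every word $w$:
\begin{align}
 \max_{v\in F}|P_lM(v)x|&\ge\chi_{li}|P_ix|/C,\label{eq:move}\\
 \max_{v\in F}|P_iM(vw)x|&\ge\|P_iM(w)P_i\|\,|P_ix|/C.\label{eq:stay}
\end{align}
Here $F$ and $C$ do not depend on $w$.

For each $i$ choose words $w_i^\uparrow,w_i^\downarrow$ with $D(w_i^\uparrow)>0>D(w_i^\downarrow)$ such that
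\[
 \ln\rho(M_i^0(w_i^\uparrow))\ge(\theta_i^--\tfrac\eta4)D(w_i^\uparrow),\qquad
 \ln\rho(M_i^0(w_i^\downarrow))\ge(\theta_i^++\tfrac\eta4)D(w_i^\downarrow).
\]
Replace them by sufficiently high powers. Then shrink the neighborhood so that $\|P_iM(w)P_i\|\ge\rho(M_i^0(w))/2$ for these words, and so that all $\chi_{ij}<1$. By \eqref{eq:stay}, from every $x$ there are an \emph{up step} $w=vw_i^\uparrow$ and a \emph{down step} $w=vw_i^\downarrow$, each with some $v\in F$, that satisfy respectively
\begin{equation}\label{eq:steps}
\begin{aligned}
 D(w)&\ge1,&\quad|P_iM(w)x|&\ge e^{(\theta_i^--\eta/2)D(w)}|P_ix|,\\
 D(w)&\le-1,&\quad|P_iM(w)x|&\ge e^{(\theta_i^++\eta/2)D(w)}|P_ix|.
\end{aligned}
\end{equation}
Let $b$ bound $|D|$ on all prefixes of these steps and of the words in $F$, and put $b':=(L+2)b$.

Take a simple cycle of $\Gamma_N(1/K,-\eta)$ with gain greater than $1$. It contains up and down edges, which alternate, with fewer than $L$ other edges between consecutive ones. Start at an up edge, with $\tau=b'$ and with a state whose corresponding component is nonzero. Follow the cycle repeatedly by these rules:
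\begin{itemize}
\item on an up edge, apply up steps until $\tau\ge N-b'$;
\item on a down edge, apply down steps until $\tau\le b'$;
\item on any other edge, apply the word given by \eqref{eq:move}.
\end{itemize}
If $N\ge4b'$, the clock stays in $[0,N]$. It changes by $N+O(1)$ on each up edge and by $-N+O(1)$ on each down edge, with constants independent of $N$ and $(A,J)$. Take $K\ge\max\{C,4b'\}$ so large that $\eta K/2$ absorbs the resulting constants in \eqref{eq:steps}. Then every edge multiplies the norm of the tracked component by at least its weight in $\Gamma_N(1/K,-\eta)$. The solution therefore grows geometrically.
\end{proof}

Let $N^*$ be the supremum of the $N$ for which $\cT[N]$ is pre-ISS.

\begin{corollary}\label{cor:two}
Assume \emph{(B1)} and \emph{(B2)} with $L=2$. Suppose that $A_1^0$ has an eigenvalue with positive real part and that $\rho(J_2^0)>1$. Then $\theta_1^+<0<\theta_2^-$. For $(A,J)$ near $(A^0,J^0)$, we have $N^*=\infty$ if $\chi_{12}\chi_{21}=0$. Otherwise, as $(A,J)\to(A^0,J^0)$,
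\[
 N^*=(1+o(1))\,\frac{\ln\big(1/(\chi_{12}\chi_{21})\big)}{\theta_2^--\theta_1^+}.
\]
\end{corollary}
\begin{proof}
A pure flow shows that $\theta_1^+<0$, and a single jump shows that $\theta_2^->0$. Hence $\theta_1^-<\theta_1^+<\theta_2^-<\theta_2^+$. For small $|\eta|$, the cycle formed by the up and down edges of one subsystem has gain less than $1$. The largest gain among the other simple cycles of $\Gamma_N(K,\eta)$ is $K^2\chi_{12}\chi_{21}e^{(\theta_2^--\theta_1^++2\eta)N}$. Apply both parts of Theorem~\ref{thm:smg} and let $\eta\to0$.
\end{proof}

For scalar subsystems with $A_1^0=-c_1>0$ and $|J_2^0|=e^{-d_2}>1$, the threshold is
\[
 \chi_{12}\chi_{21}=e^{-(|d_2|+|c_1|/\omega+o(1))N}.
\]
So the exponential dependence on the chatter bound found in \cite[Section~4.1]{MYL} is a property of each of these networks, and no other choice of Lyapunov functions can remove it.

\section{Conclusion and future research}\label{sec:sum}
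Under (A1)--(A3), and up to an arbitrarily small change of the frequency window, a hybrid system tolerates every chatter bound near its equilibrium exactly when a clock-free candidate exponential ISS Lyapunov function proves it. For such networks, a dependence on the chatter bound is therefore unavoidable when neither the flow nor the jump map is asymptotically stable. For weakly coupled linear networks satisfying (B1) and (B2), a single shared clock gives a small-gain test whose exponents cannot be improved.

Several questions remain. Theorem~\ref{thm:main} is local, and we have not treated flow and jump sets that depend on the state. For reducible nonlinear systems one would expect a hierarchy of functions, one for each stage of a cascade; we do not know whether a finite hierarchy always exists. It would also be useful to remove the non-similarity assumption from Theorem~\ref{thm:smg}, which excludes networks of identical subsystems.

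\end{document}
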